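# Real-Time Learning of Hölder Functions with Nearly Optimal Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning control needs models that are updated quickly and come with guaranteed error bounds. We show that polylogarithmic updates are compatible with almost exact bounds. The unknown function lies in a known Hölder ball of radius $M$ and non-integer smoothness, the dimension is fixed, and all noise levels are at least $\sigma_*>0$. For every fixed $\varepsilon>0$, a deterministic forest stores up to $N$ arbitrarily placed samples. It inserts, deletes and predicts in worst-case time polylogarithmic in $NM/\sigma_*$. For bounded noise, it returns the set of possible function values and a smooth model consistent with all data, both up to a factor $1+\varepsilon$ in the norm and noise bounds. This holds under arbitrary feedback. For sub-Gaussian noise independent of the inputs, its error bound is within $1+\varepsilon$ of Donoho's modulus for the given inputs. The constants in the running time are very large.

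## A. Related Work

Although many regression methods can process streaming data, little is known about how much of the information in the data their error bounds retain. This matters for safety, because a loose bound rules out safe actions and triggers needless measurements. We distinguish fast methods with valid bounds from batch methods with optimal bounds, and then explain how both properties can be combined.

### A.1. Fast Methods with Valid Error Bounds

Gaussian process (GP) regression admits uniform error bounds under a Bayesian prior (Lederer et al., 2019) or a kernel norm bound (Fiedler et al., 2021). Some of the scalable approximations surveyed by Liu et al. (2020) preserve such bounds. Quadrature Fourier features are one example (Mutný & Krause, 2018).

Our starting point is the locally growing random tree of GPs (LoG-GP) of Lederer et al. (2021). Under conditions on its assignment probabilities, it needs $\mathcal O_p(\log N)$ operations per update and $\mathcal O_p(\log^2N)$ per prediction, and it supports event-triggered control. Its error bound is a weighted sum of bounds for a few local models of fixed capacity. The bound therefore ignores most of the data, and it is not compared with the best possible one.

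### A.2. Batch Methods with Optimal Error Bounds

For bounded noise, the best possible statement about $f(x)$ is the set of values taken by all functions consistent with the data. This set is explicit for Lipschitz functions (Milanese & Novara, 2004), and fast approximate extension is available in that case (Gottlieb et al., 2017). For Gaussian noise, the corresponding benchmark is the modulus of continuity of Donoho (1994); see also Armstrong & Kolesár (2018). With more than one derivative, both benchmarks are convex programs that couple all samples.

The closest algorithms come from Whitney's extension problem. Fefferman & Klartag (2009a;b) fit a $C^m$ function to arbitrary data in $\mathcal O(N\log N)$ operations, losing a large constant factor in the norm and in the noise tolerance. Fefferman & Guillén Pegueroles (2019) reduce the loss in the tolerance to $1+\varepsilon$, but keep the constant in the norm. A factor $1+\varepsilon$ in the norm is achieved in nearly linear time when all derivatives are prescribed (Fefferman, 2009), and for $C^2(\mathbb R^2)$ (Fefferman, 2012). Herbert-Voss et al. (2017) treat $C^{1,1}$ in polynomial time. All of these algorithms work on a fixed data set, so a new sample requires a new run.

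### A.3. Forests of Shifted Trees

In contrast to these methods, we combine the factor $1+\varepsilon$ with polylogarithmic worst-case updates. Like a LoG-GP, each of our trees is updated along a single branch. Its inner nodes, however, summarize all data below them.

A single tree forgets that $f$ is smooth across cell boundaries. The central step of the proof shows that a constant number of trees, shifted both in space and in scale, together forget only an $\varepsilon$-fraction. We turn each tree's discontinuous model into a smooth function and average these functions. The remaining misfit is so small that a constant-factor extension theorem removes it at a cost of order $\varepsilon$.

Several ingredients are borrowed. Dynamic programming on shifted dissections is due to Arora (1998), and the diagonal shifts follow Chan (1998). Spreading a gluing error over many scales is the idea behind the gentle partitions of unity of Fefferman (2009). Polytopes are simplified as in Agarwal et al. (2004) and Fefferman & Guillén Pegueroles (2019). Lemma B.6 is a locally computable version of the induction in Fefferman (2005), and uses the transversality and compactness arguments of Carruth et al. (2020).

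## B. Theoretical Results and Proofs

We first state the main results. The subsequent subsections develop the auxiliary theory and prove them.

### B.1. Problem Setting and Main Results

Fix $d\ge1$, $\varepsilon\in(0,1)$ and $s=m+\alpha$, where $m\in\mathbb N_0$ and $0<\alpha<1$. Let $D=\binom{m+d}{d}$. With $|\cdot|$ the maximum norm on $\mathbb R^d$, define

$$[g]=\max_{|\beta|=m}\sup_{x\ne x'}\frac{|\partial^\beta g(x)-\partial^\beta g(x')|}{|x-x'|^\alpha},\qquad \|g\|=\max\Big\{[g],\ \max_{|\beta|\le m}\sup_x|\partial^\beta g(x)|\Big\}.$$

The data set consists of at most $N$ triples $(x_i,y_i,\sigma_i)$ with $x_i\in\mathbb X=[0,1]^d$ and $\sigma_i\ge\sigma_*$. The numbers $N$, $M$ and $\sigma_*\in(0,M]$ are known in advance. Inputs may cluster or coincide. An *update* inserts or deletes one triple. We set

$$H=1+\log(NM/\sigma_*).$$

Operations are counted on a real RAM with floor, logarithm and exponential. The algorithms use a finite table that depends only on $d,s,\varepsilon$. Constants hidden in $\mathcal O(\cdot)$ and constants $C_\varepsilon$ depend on these three parameters. Constants $C$ depend only on $d$ and $s$.

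**Assumption B.1.** *The targets are $y_i=f(x_i)+\xi_i$ for a function with $\|f\|\le M$.*

For bounded noise, consider the sets

$$\mathcal F_\tau=\{F:\ \|F\|\le\tau M,\ |F(x_i)-y_i|\le\tau\sigma_i\ \forall i\},\qquad I_\tau(x)=\{F(x):F\in\mathcal F_\tau\}.$$

If $|\xi_i|\le\sigma_i$, then $I_1(x)$ is exactly the set of possible values of $f(x)$. Every guaranteed error interval must contain it.

**Theorem B.1.** *For non-integer $s$, there is a deterministic data structure that needs $\mathcal O(H^{2D+1})$ operations in the worst case for an update and for each of the following queries at $x\in\mathbb X$. The targets may be arbitrary.*

1. *It returns an interval $\hat I(x)$ with $I_1(x)\subset\hat I(x)\subset I_{1+\varepsilon}(x)$.*
2. *It either reports correctly that $\mathcal F_1=\emptyset$, or returns the derivatives up to order $m$ at $x$ of a function $F\in\mathcal F_{1+\varepsilon}$. Neither the alternative nor $F$ changes between updates.*

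Under Assumption B.1 with $|\xi_i|\le\sigma_i$, we thus have $f(x)\in\hat I(x)$ for all $x$ and at all times, however the inputs are chosen. Let

$$\mathcal U=\{g:\|g\|\le M,\ |g(x_i)|\le\sigma_i\ \forall i\},\qquad\omega(x)=\max_{g\in\mathcal U}g(x).$$

Half the difference of two elements of $\mathcal F_{1+\varepsilon}$ lies in $(1+\varepsilon)\mathcal U$. Hence $\hat I(x)$ has half-width at most $(1+\varepsilon)\omega(x)$. No method has worst-case error below $\omega(x)$, because $g$ and $-g$ can both produce the targets $y_i=0$.

Stochastic noise can be averaged out, which leads to the modulus

$$\omega_z(x)=\max\Big\{g(x):\ \|g\|\le M,\ \sum_i g(x_i)^2/\sigma_i^2\le z^2\Big\}.$$

**Assumption B.2.** *The $\xi_i$ are independent and satisfy $\mathbb E e^{\lambda\xi_i}\le e^{\lambda^2\sigma_i^2/2}$ for all $\lambda$. The inputs, noise levels and order of updates are fixed independently of the noise.*

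**Theorem B.2.** *For non-integer $s$ and given $z\ge1$, there is a deterministic data structure that needs $\mathcal O(H^{2D+3})$ operations in the worst case per update or query. At $x\in\mathbb X$ it returns a prediction $\mu(x)$ and a bound $\eta(x)\le(1+\varepsilon)\omega_z(x)$. Under Assumptions B.1 and B.2, after any fixed number of updates,*

$$P\big(|f(x)-\mu(x)|>\eta(x)\big)\le2e^{-z^2/2}\quad\text{for each }x\in\mathbb X,$$

$$P\big(|f(x)-\mu(x)|\le\eta(x)\ \ \forall x\in\mathbb X\big)\ge1-2e^{C_\varepsilon H-z^2/2}.$$

The two-point argument of Donoho (1994) shows how close this is to optimal. Let $\xi_i\sim\mathcal N(0,\sigma_i^2)$, let $\delta<1/2$, and let $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the normal distribution function. Suppose some predictor has error at most $\eta'$ at $x$ with probability $1-\delta$ for every admissible $f$, where $\eta'$ does not depend on the targets.

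If $\|g\|\le M$ and $g(x)>\eta'$, the sign of the prediction distinguishes $g$ from $-g$ with error probability at most $\delta$. The Neyman–Pearson lemma then forces $\sum_i g(x_i)^2/\sigma_i^2\ge z_\delta^2$. Hence $\eta'\ge\omega_{z_\delta}(x)$, and for $z\ge z_\delta$,

$$\eta(x)\le(1+\varepsilon)\,\frac{z}{z_\delta}\,\eta'.$$

For the pointwise choice $z^2=2\log(2/\delta)$, the ratio $z/z_\delta$ tends to one as $\delta\to0$. It is below $1.1$ at $\delta=10^{-9}$. For the uniform bound, it tends to one when $\log(1/\delta)/H\to\infty$.

In the proofs we rescale to $M=1$ and take $\varepsilon$ small. We obtain factors $1+C\varepsilon$, which suffices after replacing $\varepsilon$ by $\varepsilon/C$.

### B.2. Jets and Extension Theorems

Let $\mathcal P$ be the $D$-dimensional space of polynomials of degree at most $m$. The *jet* $J_xg\in\mathcal P$ is the Taylor polynomial of $g$ at $x$. Define

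$$B(x,r)=\{P\in\mathcal P:\ |\partial^\beta P(x)|\le r^{s-|\beta|}\ \ \forall|\beta|\le m\}.$$

For $r'\le r$ and $|x-x'|\le r$, we use the following elementary facts without comment:

$$(r'/r)^sB(x,r)\subset B(x,r')\subset(r'/r)^\alpha B(x,r),$$

$$B(x',r)\subset CB(x,r),\qquad J_xg-J_{x'}g\in C[g]\,B(x,r).$$

A closed, convex, symmetric set $\Gamma\subset\mathcal P$ is *Whitney convex at $x$ with constant $K$* if $J_x(PP')\in K\Gamma$ whenever $r\le1$, $P\in\Gamma\cap B(x,r)$ and $P'\in r^{-s}B(x,r)$. The sets $\{0\}$ and $\{P:|P(x)|\le\sigma\}$ have constant one. We rely on two published theorems.

**Whitney's theorem** (Stein, 1970, Chapter VI). *Let $S$ be finite. Suppose $P_x\in\tau B(x,1)$ and $P_x-P_{x'}\in\tau B(x,|x-x'|)$ for all distinct $x,x'\in S$. Then some $h$ with $\|h\|\le C\tau$ has $J_xh=P_x$ on $S$.*

**Finiteness theorem** (Fefferman, 2005). *There is $k_0=k_0(m,d)$ with the following property. For $x\in E\subset\mathbb R^d$, let $P_x\in\mathcal P$, and let $\Gamma_x$ be Whitney convex at $x$ with constant $K$. Suppose every $S\subset E$ with $|S|\le k_0$ admits $h_S$ with $\|h_S\|\le\tau$ and $J_xh_S-P_x\in\tau\Gamma_x$ on $S$. Then some $h$ satisfies $\|h\|\le K'\tau$ and $J_xh-P_x\in K'\tau\Gamma_x$ on $E$, where $K'$ depends only on $m,d,K$.*

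For $m=0$, the second theorem follows from McShane's formula with $k_0=2$. We put $k=Dk_0+1$.

### B.3. Aggregation of Shifted Trees

Set $\zeta=\varepsilon^2$. Choose integers $n\ge1$ and $L>n$, and an odd integer $T$, such that

$$2^{-n\min\{\alpha,1-\alpha\}}\le\zeta,\qquad \frac{3n}{L}+d\Big(2^{2-n}+\frac1T\Big)\le\frac{\zeta}{k^2}.\tag{1}$$

Let $\rho=\varepsilon\sigma_*/N$. Choose $j_*=\mathcal O(H)$ such that $2^{-sj_*}\le\rho$ and

$$|g(x)-J_{x'}g(x)|\le\rho\,[g]\qquad\text{whenever }|x-x'|\le2^{-j_*}.\tag{2}$$

The forest has one tree for each $t=(t_1,t_2)$ with $0\le t_1<T$ and $0\le t_2<L$. The cubes of level $j$ of tree $t$ are

$$\tfrac{t_1}{T}(1,\dots,1)+2^{-j}\big(\nu+[0,1)^d\big),\qquad\nu\in\mathbb Z^d.$$

Put $j_0=0$ and $j_i=t_2+iL$ for $i\ge1$. The children of the root are the cubes of level $j_1$ that meet $\Omega=[-1,2]^d$. A node of level $j_i$, $i\ge1$, is a leaf if $j_i\ge j_*$. Otherwise its children are its subcubes of level $j_{i+1}$. The lower corner of a cube $R$ is denoted by $x_R$.

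A *tree model* assigns a function $g_Q$ on $\mathbb R^d$ to every node $Q$, such that leaves carry elements of $\mathcal P$ and

$$J_{x_R}g_R=J_{x_R}g_Q\qquad\text{for every child }R\text{ of }Q.$$

Its *norm* is $\max\{\|g_{\rm root}\|,\max_Q[g_Q]\}$. For $x\in\Omega$, let $P^t_x$ be the polynomial of the leaf containing $x$, and let $g^t(x)=P^t_x(x)$.

Consider a model of norm at most one. If $R\ni x$ is a child of $Q$ with side length $r$, then $J_x(g_R-g_Q)\in CB(x,r)$. Summing the resulting geometric series down to the leaf gives

$$P^t_x-J_xg_Q\in CB(x,r).\tag{3}$$

The function $g^t$ jumps at cell boundaries. The next definition singles out the pairs of points that hardly notice these jumps. For $x\ne x'$ in $\mathbb R^d$, let $j\ge0$ be minimal with $2^{-j}\le|x-x'|$, and let $j_i\le j<j_{i+1}$. The tree is *good for $(x,x')$* if $j+n<j_{i+1}$ and one of the following holds:

- $i=0$;
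- $j-2n\ge j_i$, and the closed ball of radius $2^{n+1-j}$ around $x$ lies in one cube of level $j_i$.

The tree is *good for $S$* if it is good for all pairs of distinct points in $S$.

**Lemma B.1.** *If $|S|\le k$, all but a fraction $\zeta$ of the trees are good for $S$.*

*Proof.* Fix a pair. The conditions on the levels fail only if some $j_i$ with $i\ge1$ lies in $(j-2n,j+n]$. This excludes at most $3n$ values of $t_2$.

Fix any other $t_2$, and suppose $i\ge1$. The ball has diameter at most $2^{2-n}2^{-j_i}$. Since $T$ is odd, the shifts $t_1/T$ are equally spaced modulo $2^{-j_i}$. In each coordinate, at most $2^{2-n}T+1$ of them place a cell boundary in the ball. Now apply (1) and sum over the pairs. $\square$

The following lemma converts tree models into smooth functions. This is where $s$ must be non-integer.

**Lemma B.2.** *Let each tree carry a model of norm at most one. There are functions $G_t$ with $\|G_t\|\le C$ and the following properties.*

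1. *Their average $G$ satisfies $\|G\|\le1+C\zeta$.*
2. *If $t$ is good for a finite set $S\subset\Omega$, some $h_t$ with $\|h_t\|\le C\zeta$ satisfies $J_x(G_t+h_t)=P^t_x$ on $S$.*

*Proof.* Fix a smooth kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,m$. Let $S_l$ denote convolution with its dilation to scale $2^{-l}$. Put $\Delta_0=S_0$ and $\Delta_l=S_l-S_{l-1}$. Then $g=\sum_{l\ge0}\Delta_lg$ locally in $C^m$. Since $S_l$ reproduces $\mathcal P$, Taylor's theorem gives

$$\|\partial^\beta\Delta_lg\|_\infty\le C[g]\,2^{l(|\beta|-s)}\qquad(l\ge1,\ |\beta|\le m+1).\tag{4}$$

For $l=0$, this holds when $|\beta|=m+1$. It holds for the other $\beta$ with $\|g\|$ in place of $[g]$.

Let $\psi(x)=\prod_{i=1}^d(1-x_i^2)_+^{m+2}$ and $\theta=\psi/\sum_{\nu\in\mathbb Z^d}\psi(\cdot-\nu)$. Write $\theta_{l,\nu}=\theta(2^l\cdot-\nu)$. For $l<j_1$, let $g_{l,\nu}=g_{\rm root}$. For $j_i\le l<j_{i+1}$ with $i\ge1$, consider the cube $Q$ of level $j_i$ containing $2^{-l}\nu$. Let $g_{l,\nu}=g_Q$ if $Q$ is an inner node, and $g_{l,\nu}=0$ otherwise. Define

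$$G_t=\sum_{l\ge0}\ \sum_{\nu\in\mathbb Z^d}\theta_{l,\nu}\,\Delta_lg_{l,\nu}.\tag{5}$$

Suppose a function $w_l$ obeys $\|\partial^\beta w_l\|_\infty\le C2^{l(|\beta|-s)}$ for $|\beta|\le m+1$. With $r=|x-x'|$, it then satisfies

$$J_xw_l-J_{x'}w_l\in C\min\{(2^lr)^{1-\alpha},(2^lr)^{-\alpha}\}\,B(x,r).\tag{6}$$

For $2^lr\le1$, this is Taylor's theorem and uses only the derivatives of order $m+1$. For $2^lr>1$, we bound the two jets separately. By (4), each level of (5) is such a function. The factors in (6) have a bounded sum over $l$ because $0<\alpha<1$. Hence $\|G_t\|\le C$.

The levels $l<j_1$ of $G_t$ and $g_{\rm root}$ agree, so

$$J_x(G_t-g_{\rm root})\in C\zeta B(x,1)\qquad\text{for all }x.\tag{7}$$

Now let $t$ be good for $(x,x')$, with $j$ and $i$ as in the definition. If $i=0$, put $g=g_{\rm root}$. Otherwise let $Q$ be the cube of level $j_i$ containing $x$. Put $g=g_Q$ if $Q$ is an inner node, let $g$ be the leaf polynomial if $Q$ lies in a leaf, and put $g=0$ in the remaining case. Then

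$$G_t-g=\sum_lw_l,\qquad w_l=\sum_\nu\theta_{l,\nu}\Delta_l(g_{l,\nu}-g).$$

Let $|l-j|\le n$. Goodness ensures $\Delta_lg_{l,\nu}=\Delta_lg$ for every $\theta_{l,\nu}$ whose support contains $x$ or $x'$. Thus $w_l$ has zero jet at both points. For all other levels we use (6). Level zero is among them only if $j>n$, in which case $r\le1$ and only derivatives of order $m+1$ are needed. By (1),

$$J_x(G_t-g)-J_{x'}(G_t-g)\in C\zeta B(x,r).\tag{8}$$

The Hölder quotients of $G_t$ at $(x,x')$ are therefore at most $1+C\zeta$ for good trees. They are at most $C$ for the others, which form a fraction at most $\zeta$. Together with (7), this proves the first claim.

For the second claim, let $e_x=P^t_x-J_xG_t$. Equation (3) at the root and (7) give $e_x\in C\zeta B(x,1)$. For a good pair in $\Omega$ we have $2^{-j_{i+1}}\le2^{-n}r$. By (3), both $P^t_x-J_xg$ and $P^t_{x'}-J_{x'}g$ lie in $C\zeta B(x,r)$. With (8) we obtain $e_x-e_{x'}\in C\zeta B(x,r)$. Whitney's theorem yields $h_t$. $\square$

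We will use the lemma in averaged form. Let $\mathcal T$ be a set of trees that are good for $S$, omitting at most a fraction $(k_0+1)\zeta\le1/4$ of the forest. The function $h_S=\operatorname{avg}_{t\in\mathcal T}(G_t+h_t)-G$ satisfies

$$\|h_S\|\le C\zeta,\qquad J_x(G+h_S)=\operatorname{avg}_{t\in\mathcal T}P^t_x\quad\text{for }x\in S.\tag{9}$$

The finiteness theorem extends this from small sets to all inputs. Its large constant multiplies only the small correction.

**Theorem B.3.** *Let each tree carry a model of norm at most $\tau$, and let $E\subset\Omega$ be finite. There is $F$ with $\|F\|\le(1+C\varepsilon)\tau$ such that, for all $x\in E$ and $v\in\mathbb R$,*

$$|F(x)-v|\le(1+C\varepsilon)\big(\operatorname{avg}_t|g^t(x)-v|^2\big)^{1/2}.$$

*Proof.* Assume $\tau=1$. Let $\bar g(x)$ and $\varsigma(x)$ be the mean and standard deviation of $g^t(x)$ over all trees. For $S\subset E$ with $|S|\le k_0$, apply (9) with all trees that are good for $S$. By Cauchy–Schwarz, omitting a fraction at most $\zeta$ of the trees changes the mean by at most $2\sqrt\zeta\,\varsigma(x)$. Thus

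$$|h_S(x)-(\bar g-G)(x)|\le2\sqrt\zeta\,\varsigma(x)\qquad\text{on }S.$$

Apply the finiteness theorem with norm bound $C\zeta$ and $\Gamma_x=\{P:|P(x)|\le\varsigma(x)/\sqrt\zeta\}$. It gives $h$ with $\|h\|\le C\zeta$ and $|G+h-\bar g|\le C\varepsilon\varsigma$ on $E$. Put $F=G+h$. Both $|\bar g(x)-v|$ and $\varsigma(x)$ are at most the root mean square in the statement. $\square$

### B.4. Computational Complexity and Bounded Noise

We next describe tree models by finitely many linear inequalities. Give each non-root node $R$ a variable $P_R\in\mathcal P$, which represents $J_{x_R}g_R$. A non-root inner node shares its variable with the child at its lower corner.

**Lemma B.3.** *Each inner node $Q$ has $\mathcal O(1)$ linear forms in the variables of its children, called its rows, with the following properties.*

1. *If $P_R=J_{x_R}g$ for all children and $\|g\|\le1$, all rows are at most one in absolute value.*
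2. *If all rows are at most $\tau$ in absolute value, then in $\mathcal O(1)$ operations we can find $g_Q$ with these jets and $[g_Q]\le(1+\varepsilon)\tau$. At the root, $\|g_Q\|\le(1+\varepsilon)\tau$. The function $g_Q$ equals an explicit polynomial of degree $\mathcal O(1)$ within four side lengths of $Q$, or within distance four of $\Omega$ at the root.*

*Proof.* Let $Q$ be a non-root node. The infimum of $[g]$ over functions with given jets at the children's corners is a norm on a finite-dimensional space, namely that of the families $(P_R)$ modulo $\mathcal P$. Choose finitely many functions $g_\iota$ with $[g_\iota]<1$ whose families have a symmetric convex hull containing $(1+\varepsilon/2)^{-1}$ times the unit ball.

Mollify each $g_\iota$ with a narrow nonnegative kernel, which does not increase $[g_\iota]$. Using a cutoff, replace it on the required region by a polynomial that is close in $C^{m+1}$. The families change arbitrarily little. We may therefore assume that $[g_\iota]\le1$ and that the hull contains $(1+\varepsilon)^{-1}$ times the unit ball.

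The gauge of this hull is a maximum of finitely many linear forms. Divided by $1+\varepsilon$, these are the rows. If they are at most $\tau$, the family is realized by $P+\sum c_\iota g_\iota$ with $P\in\mathcal P$ and $\sum|c_\iota|\le(1+\varepsilon)\tau$.

All non-root inner nodes are equivalent under translation and dilation, so one table serves them all. Each root is treated in the same way, using $\|\cdot\|$ and no quotient. $\square$

We also count the forms $\partial^\beta P_R(x_R)$ as rows, and include them in every system that contains $P_R$. This preserves the lemma and keeps all feasible sets bounded.

**Lemma B.4.** *Let $K\subset\mathbb R^{D'}$, $D'\le D+1$, be bounded and symmetric with nonempty interior. Suppose it is the projection of a polyhedron given by $p$ inequalities in $\mathcal O(1)$ variables. For $\varepsilon'\in(0,1)$, we can compute a symmetric family of $\mathcal O(\varepsilon'^{\,1-D'})$ supporting inequalities of $K$ whose solution set lies in $(1+\varepsilon')K$. Together with their dual multipliers, this takes $\mathcal O(p\,\varepsilon'^{\,1-D'})$ operations.*

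*Proof.* A linear form is maximized over $K$ in $\mathcal O(p)$ operations (Megiddo, 1984). Successively choose $p_i\in K$ maximizing a nonzero form $\varphi_i$ that vanishes on $p_1,\dots,p_{i-1}$. If $\sum c_ip_i\in K$, applying $\varphi_i$ gives $|c_i|\le1+\sum_{l>i}|c_l|$. Hence $|c_i|\le2^{D'}$. In the basis $(p_i)$, the set $K$ therefore lies between two centered balls with a bounded ratio of radii. The supporting inequalities for a symmetric $\varepsilon'/C$-net of unit directions suffice. $\square$

Information is passed through each tree by *messages*, which are lists of inequalities on one polynomial variable. A *step* combines $\mathcal O(1)$ messages with the rows of a node, projects onto one variable, and simplifies by Lemma B.4.

- **Storage.** Only nodes containing samples are stored. A leaf combines its samples by steps along a balanced binary tree. A non-root inner node combines its rows with its children's messages and projects onto its own variable.
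- **Update.** The messages on one branch are recomputed, which takes $\mathcal O(H)$ steps.
- **Query.** We descend to the leaf containing $x$. At each node, we combine the message from above, the rows, and the messages of the other children, and project onto the next variable. At the leaf, we combine the result with its stored message.

The final message uses every sample exactly once and arises from steps nested to depth $\ell=\mathcal O(H)$. We choose $\varepsilon'$ of order $1/H$ such that $(1+\varepsilon')^{3\ell}\le1+\varepsilon$.

For bounded noise, all messages also retain a common scalar variable $w$ with $|w|\le1$. The rows are bounded by one in absolute value, and sample $i$ in leaf $R$ contributes

$$|P_R(x_i)-wy_i|\le\sigma_i.$$

All sets are then symmetric neighborhoods of zero, so Lemma B.4 applies with $D'=D+1$. A message has $\mathcal O(H^D)$ inequalities. An update or a query thus takes $\mathcal O(H^{2D+1})$ operations.

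Let $Z^t_x\subset\mathcal P\times\mathbb R$ be the polytope of the final message, and let $R$ be the leaf containing $x$. Two properties follow.

**(Z1)** If $\|g\|\le1$, $|w|\le1$ and $|g(x_i)-wy_i|\le\sigma_i$ for all $i$, then $(J_{x_R}g,w)\in(1+\varepsilon)Z^t_x$.

Indeed, by (2), the corner jets of $g$ satisfy all constraints up to the factor $1+\varepsilon$, and steps only produce implied inequalities.

**(Z2)** If $(P,w)\in Z^t_x$, some tree model of norm at most $(1+\varepsilon)^2$ has $P^t_x=P$ and $|g^t(x_i)-wy_i|\le(1+\varepsilon)\sigma_i$ for all $i$.

To see this, undo the steps, losing a factor $1+\varepsilon'$ at each depth, and apply Lemma B.3. Continue the model by a single polynomial in each subtree that was not used.

*Proof of Theorem B.1, part 1.* Return

$$\hat I(x)=[-\rho,\rho]+\bigcap_t\{P(x):(P,1)\in(1+\varepsilon)Z^t_x\}.$$

It contains $I_1(x)$ by (Z1) and (2). Conversely, let $v$ lie in the intersection. By (Z2), each tree has a model of norm at most $1+C\varepsilon$, with $g^t(x)=v$ and residuals at most $(1+C\varepsilon)\sigma_i$. Apply Theorem B.3 to the inputs together with $x$. It gives $F\in\mathcal F_{1+C\varepsilon}$ with $F(x)=v$. Adding a constant of size at most $\rho\le\varepsilon\sigma_*$ costs another $\varepsilon$. $\square$

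### B.5. Error Bound for Sub-Gaussian Noise

For stochastic noise, the messages must track bias and variance separately, and their coefficients must not depend on the targets.

*Proof of Theorem B.2.* Put $\tilde\sigma_i=z\sigma_i$. A message is now a list of *records* $(\varphi,a,b,v)$, where $\varphi$ is a linear form on $\mathcal P$ and $a,b\ge0$. For a noise budget $u\in[0,1]$, it defines

$$Z(u)=\{P:\ |\varphi(P)|\le a+bu\ \text{ for all records}\}.$$

Sample $i$ contributes the record $(P\mapsto P(x_i),\,0,\,\tilde\sigma_i,\,y_i)$.

*Steps.* A step with $q$ incoming messages gives them variable budgets $u_1,\dots,u_q\ge0$. We relax the constraint $\|(u_l)\|_2\le u$ by nested planar cones, as in Ben-Tal & Nemirovski (2001):

$$u'_1=u_1,\qquad u'_l\ge u'_{l-1}\cos\vartheta+u_l\sin\vartheta,\qquad u'_q\le u.\tag{10}$$

Here $\vartheta$ ranges over a grid in $[0,\pi/2]$ of mesh $\varepsilon'/(Cq)$ that includes both endpoints. System (10) is solvable if $\|(u_l)\|_2\le u$. Conversely, it implies $u_l\le u$ and $\|(u_l)\|_2\le(1+\varepsilon')u$.

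Let $n_0=\mathcal O(NH)$ bound the total number of steps behind a final message, and let $u_0=\varepsilon/n_0$. Consider the $\mathcal O(H^2)$ budgets $u=1,(1+\varepsilon')^{-1},(1+\varepsilon')^{-2},\dots$, down to the first one below $u_0$. For each of them, apply Lemma B.4 to the rows, the incoming messages and (10).

Each resulting form $\varphi$ comes with dual multipliers. These express $\varphi$ as a combination of rows, with coefficients $\pi_\iota$, and of incoming forms $\varphi_j$, with coefficients $c_j$. We store

$$a=\sum|\pi_\iota|+\sum|c_j|a_j,\qquad v=\sum c_jv_j,$$

and let $b$ be the multiplier of $u'_q\le u$. By duality, $a+bu$ is the maximum of $\varphi$ at this budget. Messages have $\mathcal O(H^{D+1})$ records, which gives the stated running time.

*Meaning of a record.* We claim that each record has weights $\lambda_i$, independent of the targets and supported on the samples it uses, such that

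$$v=\sum_i\lambda_iy_i,\qquad\sum_i\lambda_i^2\tilde\sigma_i^2\le b^2,\qquad\Big|\varphi(P)-\sum_i\lambda_ig^t(x_i)\Big|\le a.\tag{11}$$

The last inequality refers to any assignment of the variables with all rows bounded by one, and $P$ is the variable of the message.

This is clear for samples. In a step, combine the incoming weights with the coefficients $c_j$. The first and third statements are then immediate. For the second, let $\bar b_l=\sum|c_j|b_j$, summed over the $l$-th incoming message. Dual feasibility says that (10) implies $\sum_l\bar b_lu_l\le bu$. Taking $u_l=\bar b_l$ and $u=\|(\bar b_l)\|_2$ gives $\|(\bar b_l)\|_2\le b$. Different incoming messages use disjoint samples, so the second statement follows.

*Validity.* For the final message of tree $t$, let $\eta_t=\max\{P(x):P\in Z(1)\}$. The dual solution combines its records into one with $\varphi(P)=P(x)$ and $a+b=\eta_t$. This record also satisfies (11). Choose the tree with the smallest value $\eta_0=\min_t\eta_t$, and return

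$$\mu(x)=v,\qquad\eta(x)=(1+\varepsilon)\eta_0+\rho.$$

Apply (11) to the corner jets of $f$. By (2) and Cauchy–Schwarz,

$$|f(x)-\mu(x)|\le\rho+a+\varepsilon b+\Big|\sum_i\lambda_i\xi_i\Big|.$$

The last term exceeds $b$ with probability at most $2e^{-z^2/2}$, which proves the pointwise claim.

The final message depends on $x$ only through its leaf. All leaves of all trees together thus give at most $e^{C_\varepsilon H}$ records. If $|\sum\lambda_i\xi_i|\le b$ holds for each of them, it also holds for their combinations. A union bound proves the uniform claim.

*Tightness.* Consider a message built from $n'$ steps nested to depth $\ell'$, and put $\gamma=(1+\varepsilon')^{3\ell'}$. We claim that every $P\in Z(u)$ extends to an assignment whose rows are bounded by $\gamma$ and which satisfies

$$\|(g^t(x_i)/\tilde\sigma_i)_i\|_2\le\gamma(u+n'u_0).$$

Only the rows and samples used by the message are meant here.

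For the induction, round $u$ up to a grid budget $\bar u\le(1+\varepsilon')u+u_0$. Then $P/(1+\varepsilon')$ extends to a solution of the last step. Its budgets satisfy $u_l\le1$ and $\|(u_l)\|_2\le(1+\varepsilon')^2(u+u_0)$. Apply the induction hypothesis to the incoming messages, use the triangle inequality, and multiply by $1+\varepsilon'$.

In each tree, the final set $Z(1)$ contains a polynomial with value $\eta_0$ at $x$. Hence each tree has a model with $g^t(x)=\eta_0$ whose norm and weighted $\ell^2$-norm on the inputs are at most $(1+\varepsilon)^2$. Theorem B.3 gives $F$ with $F(x)=\eta_0$ and both norms at most $1+C\varepsilon$. Thus $\eta_0\le(1+C\varepsilon)\omega_z(x)$. Finally, constant functions show that $\omega_z(x)\ge\sigma_*/\sqrt N\ge\rho/\varepsilon$. $\square$

### B.6. Computing a Smooth Model

We return to bounded noise. So far, the correction in Theorem B.3 has only been shown to exist. To evaluate such a correction quickly, we use the sets

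$$\Gamma(x)=\{J_xg:g\in\mathcal U\}\subset B(x,1).$$

They are compact, convex and symmetric, with nonempty interior. Taylor's theorem gives

$$\Gamma(x)\subset\Gamma(x')+CB(x',|x-x'|).\tag{12}$$

They are also Whitney convex with constant $C$. Indeed, let $g\in\mathcal U$ have $J_xg\in B(x,r)$, let $P'\in r^{-s}B(x,r)$, and let $\chi$ be a cutoff at scale $r$ that equals one near $x$. Then $\chi P'g\in C\mathcal U$.

**Lemma B.5.** *For $x\in\Omega$, we can compute in $\mathcal O(H^{2D+1})$ operations a basis $p_1,\dots,p_D$ of $\mathcal P$ such that $\Pi(x)=\sum_i[-1,1]p_i$ satisfies $C^{-1}\Gamma(x)\subset\Pi(x)\subset C\Gamma(x)$.*

*Proof.* Maintain a second forest whose accuracy parameter is a small constant depending only on $d,s$. For this forest, let $Z=\{P:(P,0)\in Z^t_x\ \forall t\}$.

Let $g\in\mathcal U$, and let $R\ni x$ be a leaf. With a cutoff $\chi$ at the scale of $R$ that equals one near $x_R$, the function $g+\chi(J_xg-J_{x_R}g)$ lies in $C\mathcal U$, since $2^{-sj_*}\le\sigma_*$. Its jet at $x_R$ is $J_xg$. Hence $\Gamma(x)\subset CZ$ by (Z1).

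Conversely, let $P\in Z$, and take the tree models from (Z2). For any $k_0$ points among $x$ and the inputs, some tree is good. Lemma B.2 then gives a function of norm at most $C$ with that tree's jets at these points. Apply the finiteness theorem with $\Gamma_x=\{0\}$ and the tolerances $\sigma_i$ at the other points. It yields $P\in C\Gamma(x)$. If $x$ is itself an input, its constraint is supplied by (Z2).

Finally, choose the basis for $Z$ as in the proof of Lemma B.4. $\square$

The next lemma assembles a smooth function from rough estimates of its jets, using only a bounded number of them for each evaluation.

**Lemma B.6.** *Let polynomials $\hat P_x$, $x\in\Omega$, be given. Suppose some unknown $h_*$ satisfies $\|h_*\|\le\tau$ and $\hat P_x-J_xh_*\in\tau\Gamma(x)$ on $\Omega$. Then there is $h$ with $\|h\|\le C\tau$ and $J_xh-\hat P_x\in C\tau\Gamma(x)$ on $\mathbb X$. Each jet of $h$ can be computed with $C$ operations and $C$ evaluations of $\hat P$ and $\Pi$.*

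*Proof.* The construction is linear in $\hat P$, so we may assume $\tau=1$. In this proof, $y$ denotes a point.

*Step 1: labels.* A *label* $A$ is a set of multi-indices of order at most $m$. Its *weight* is $\operatorname{wt}(A)=\sum_{\beta\in A}(s-|\beta|)$. Let $W_A=\{P:\partial^\beta P(x)=0\ \forall\beta\in A\}$. The label is *monotone* if it is closed under increasing a multi-index within order $m$. In that case $W_A$ does not depend on $x$.

Let $v_A(x)>0$ be the largest absolute minor with row set $A$ of the matrix $(\partial^\beta p_i(x))_{\beta,i}$, with $v_\emptyset=1$. Put

$$V_A(x,r)=v_A(x)\,r^{-\operatorname{wt}(A)},\qquad V=\max_AV_A.$$

Writing $B=B(x,r)$ and $\Gamma=\Gamma(x)$, call $A$ *$K$-transversal at $(x,r)$* if

$$B\subset K\Gamma+W_A,\qquad(\Gamma+B)\cap W_A\subset KB.$$

We need three facts.

**(a)** *If $V\le KV_A$, there is a computable linear splitting $P=P'+P''$ with $P''\in W_A$, such that $P'\in CK\Gamma$ and $P''\in CKB$ for $P\in\Gamma+B$. Moreover, $A$ is $CK$-transversal. Conversely, $K$-transversality implies $V\le C_KV_A$.*

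Choose coordinates in which $B$ is the unit cube, and let $\mathbf M$ have columns $p_i$. The maximal minors of $[\mathbf M\ \ \mathbf I]$ are, up to sign, the minors of $\mathbf M$. Take the columns of $\mathbf M$ attaining $V_A$, together with the unit vectors outside $A$. They form a basis with determinant at least $V/K$ in absolute value. By Cramer's rule, all columns of $[\mathbf M\ \ \mathbf I]$ have coefficients at most $K$ in this basis. This gives the splitting. Transversality follows because $P'=0$ for $P\in W_A$.

For the converse, note that $\operatorname{vol}(\Pi+B)\ge V$. By the first inclusion, the projection of $\Pi+B$ onto the coordinates in $A$ lies in $C_K$ times that of $\Pi$. It therefore has volume at most $C_KV_A$. By the second inclusion, all fibers have volume at most $C_K$. Fubini's theorem gives the claim.

**(b)** *If a monotone $A$ is $K$-transversal at $(x,r)$ and $|x-x'|\le c_Kr$, then it is $CK$-transversal at $(x',r)$.*

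For small $c_K$, (12) gives $B\subset K\Gamma(x')+\frac12B+W_A$. Iterating yields $B\subset2K\Gamma(x')+W_A$. The second inclusion follows directly from (12).

**(c)** *For $r\le1$, some monotone label is $C$-transversal at $(x,r)$.*

Suppose not, and normalize to $x=0$, $r=1$. We obtain sets $\Gamma_\iota$, $\iota\in\mathbb N$, for which no monotone label is $\iota$-transversal. Pass to a subsequence along which the axes of their John ellipsoids converge, with lengths converging in $[0,\infty]$. Let $Y_\iota\to Y$ be the spans of the axes with positive limiting length. For some $c>0$ and large $\iota$,

$$c\,(Y_\iota\cap B)\subset\Gamma_\iota\subset Y_\iota+o(1)B.$$

By Whitney convexity, $Y$ is closed under multiplication by a coordinate followed by truncation to degree $m$. Let $A$ be the set of lexicographically smallest exponents of the nonzero elements of $Y$. Then $A$ is monotone and $\mathcal P=Y\oplus W_A$. For large $\iota$, the splittings $\mathcal P=Y_\iota\oplus W_A$ have uniformly bounded projections. Hence $A$ is transversal for these $\Gamma_\iota$ with a fixed constant, which is a contradiction.

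The *leading label* at $(x,r)$ is the monotone label with the largest $V_A$, with ties broken in a fixed order. By (a) and (c), it satisfies $V\le K_0V_A$ for a constant $K_0\ge1$. By (a) and (b), there are constants $c_0\le2^{-D-3}$ and $K_1\ge1$ such that the leading label $A$ at $(x_0,r_0)$, $r_0\le1$, satisfies

$$V(y,r_0)\le K_1V_A(y,r_0)\qquad\text{for }|y-x_0|\le2c_0r_0.\tag{13}$$

*Step 2: the local problem.* Suppose we are given $x_0$, $r_0\le1$ and $P_0$ with $P_0-J_{x_0}h_*\in C\Gamma(x_0)$. We construct $h$ on the ball $|x-x_0|<c_0r_0$ such that, on this ball,

$$[h]\le C,\qquad J_xh-P_0\in CB(x,r_0),\qquad J_xh-J_xh_*\in C\Gamma(x).\tag{14}$$

We use downward induction on the weight of the leading label $A$ at $(x_0,r_0)$. The recursion has depth at most $2^D$, so the constants remain bounded.

If $A$ contains all multi-indices, then $W_A=\{0\}$ and $B(x,r_0)\subset C\Gamma(x)$ on the ball. By (12), the choice $h=P_0$ works.

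Otherwise, for $|y-x_0|\le2c_0r_0$, let $r(y)$ be the least $r$ such that

$$V_{A'}(y,r)\le2K_0K_1V_A(y,r)\qquad\text{for all }A'\text{ heavier than }A.$$

This radius is explicit, and $0<r(y)\le r_0$. For labels that are not heavier, $V_{A'}/V_A$ is nondecreasing in $r$, hence at most $K_1$ for $r\le r_0$. Thus $A$ is $C$-transversal at $(y,r)$ for all $r\in[r(y),r_0]$. At $r=r(y)$ we have $V=2K_0K_1V_A$. The leading label there has value at least $2K_1V_A$, so it is heavier than $A$.

The radius varies slowly, in the sense that for a constant $K_2\ge1$,

$$r(y)\le K_2\big(r(y')+|y-y'|\big).\tag{15}$$

To see this, let $r=\max\{r(y'),C|y-y'|\}$ with $C$ large enough for (b). If $r\ge r_0$, there is nothing to prove. Otherwise (b) and (a) give $V(y,r)\le CV_A(y,r)$. For heavier labels, $V_{A'}/V_A$ decays like a fixed positive power of $r$. Hence $r(y)\le Cr$.

*Step 3: compatible jets.* By (12), $P_0-\hat P_y\in C(\Gamma(y)+B(y,r_0))$. Split this polynomial as $P'+P''$ using (13) and (a), and set $P_y=\hat P_y+P'=P_0-P''$. Then

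$$P_y-J_yh_*\in C\Gamma(y),\qquad P_y-P_0\in W_A\cap CB(y,r_0).\tag{16}$$

The difference $P_y-P_{y'}$ lies in $W_A$. By (12), it also lies in $C(\Gamma(y)+B(y,|y-y'|))$. Transversality gives

$$P_y-P_{y'}\in CB\big(y,\max\{r(y),|y-y'|\}\big).\tag{17}$$

Let $h_y$ be the solution of the local problem for $(y,r(y),P_y)$, which exists by induction.

*Step 4: patching.* Let $c=\min\{c_0/4,1/(6K_2)\}$. A *patch* is a pair $(y,q)$, where $q$ is a power of two, $y\in q\mathbb Z^d$, $|y-x_0|\le2c_0r_0$, and

$$c\,r(y)/(8K_2^2)\le q\le c\,r(y).$$

By (15), $r(x)$ and $r(y)$ agree within a factor $2K_2$ whenever $|x-y|\le3c\max\{r(x),r(y)\}$. Every $x$ in the ball is within $q/2$ of the center of some patch. Indeed, take $q\in(c\,r(x)/(4K_2),\,c\,r(x)/(2K_2)]$ and the nearest grid point.

At most $C$ of the functions $\psi((\cdot-y)/q)$ are nonzero at $x$, and they can be listed from $r(x)$. Dividing them by their sum gives a partition of unity $\vartheta_{y,q}$ with $|\partial^\beta\vartheta_{y,q}(x)|\le Cr(x)^{-|\beta|}$ for $|\beta|\le m+1$. Put $h=\sum\vartheta_{y,q}h_y$.

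If $|x-y|\le3q$, then (14) for $h_y$, (16) and (17) give $J_xh_y-P_x\in C(\Gamma(x)\cap B(x,r(x)))$. By Whitney convexity,

$$J_xh-P_x\in C\big(\Gamma(x)\cap B(x,r(x))\big).\tag{18}$$

With (16), this proves the last two statements in (14).

To bound $[h]$, let $c'=c/(32K_2^4)$. If $|x-x'|\ge c'r(x)$, then also $r(x')\le C|x-x'|$. In this case (17) and (18) bound the Hölder quotient.

Otherwise, consider the part of the domain within distance $c'r(x)$ of $x$. Every patch whose support meets this convex set has $q\ge c'r(x)$, so the set lies within $3q$ of its center. There are at most $C$ such patches. On this set, each $h_y-P_x$ has bounded Hölder seminorm and derivatives at most $Cr(x)^{s-|\beta|}$. The product rule applied to $h-P_x=\sum\vartheta_{y,q}(h_y-P_x)$ bounds the quotient again. This completes the induction.

*Step 5: the global function.* Let $q=c_0/4$. For each $y\in q\mathbb Z^d$ within distance $2q$ of $\mathbb X$, solve the local problem for $(y,1,\hat P_y)$. Sum the solutions with the weights $\theta((\cdot-y)/q)$. Since $\Gamma(x)\subset B(x,1)$, (14) and Whitney convexity give the stated bounds. The choice of $c_0$ keeps all points of the recursion in $\Omega$. One evaluation has bounded depth and bounded branching, which proves the operation count. $\square$

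*Proof of Theorem B.1, part 2.* We first fix a model in each tree. Consider the system at the root with $w=1$ and all bounds enlarged by the factor $1+\varepsilon$. If it is infeasible in some tree, then $\mathcal F_1=\emptyset$, as in (Z1).

Otherwise, choose a solution by a deterministic rule and continue downward. At each stored inner node, fix $w$ and the variable inherited from the parent, enlarge the bounds by a further factor $1+\varepsilon'$, and solve that node's system. This is feasible by Lemma B.4. Continue by a single polynomial in empty subtrees. Lemma B.3 gives tree models of norm at most $(1+\varepsilon)^3$ with

$$|g^t(x_i)-y_i|\le(1+\varepsilon)^2\sigma_i.\tag{19}$$

These models are never built in full. Any $g_Q$ is obtained by solving the linear programs on the branch to $Q$. Only $\mathcal O(H)$ terms of (5) contribute at a point, and each involves the convolution of an explicit polynomial. Hence $P^t_x$ and $J_xG$ can be computed in $\mathcal O(H^{D+2})$ operations. By Theorem B.3, we may also fix some $f_0\in\mathcal F_2$ for the analysis.

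*Most trees have nearly correct jets.* For a set $S$ of inputs, define $\Gamma_S(x)$ like $\Gamma(x)$, using only the samples located in $S$. As in Lemma B.5, the finiteness theorem gives $\bigcap_{|S|\le k_0}\Gamma_S(x)\subset C\Gamma(x)$.

Among the linear forms bounded by one on at least one of these sets $\Gamma_S(x)$, choose $D$ with maximal absolute determinant. Every other such form is a combination of these with coefficients in $[-1,1]$. The union $S(x)$ of the $D$ corresponding sets therefore has at most $Dk_0$ points and satisfies $\Gamma_{S(x)}(x)\subset C\Gamma(x)$.

Call a tree *reliable at $x$* if it is good for $S(x)\cup\{x\}$. By Lemma B.1, all but a fraction $\zeta$ of the trees are reliable. For such a tree, the function $G_t+h_t-f_0$ from Lemma B.2 has norm at most $C$ and is at most $C\sigma_i$ in absolute value at the samples in $S(x)$. Thus

$$P^t_x-J_xf_0\in C\Gamma(x).\tag{20}$$

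*Robust averaging.* Write the polynomials $P^t_x$ in the basis of Lemma B.5. In each coordinate, discard the $\lfloor\zeta TL\rfloor$ largest and the $\lfloor\zeta TL\rfloor$ smallest values, and average the rest. Call the result $\bar P_x$. It can be computed without knowing which trees are reliable. By (20), in each coordinate the retained values and the values of reliable trees lie in one interval of length $C$.

Let $S\subset\Omega$ have at most $k_0$ points. Let $\mathcal T$ consist of the trees that are good for $S$ and reliable at every point of $S$. It omits at most a fraction $(k_0+1)\zeta$ of the forest, so

$$\bar P_x-\operatorname{avg}_{t\in\mathcal T}P^t_x\in C\zeta\,\Gamma(x)\qquad\text{for }x\in S.\tag{21}$$

Put $\hat P_x=\bar P_x-J_xG$. By (9) and (21), the finiteness theorem applies on $E=\Omega$ with $\Gamma_x=\Gamma(x)$. It shows that the hypothesis of Lemma B.6 holds with $\tau=C\zeta$. Let $h$ be the function from that lemma, and set $F=G+h$.

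Then $\|F\|\le1+C\varepsilon$, and $J_xF-\bar P_x\in C\zeta\Gamma(x)$ on $\mathbb X$. Every $P\in\Gamma(x_i)$ has $|P(x_i)|\le\sigma_i$. Hence (19) and (21) with $S=\{x_i\}$ give $|F(x_i)-y_i|\le(1+C\varepsilon)\sigma_i$.

A jet of $F$ needs at most $C$ evaluations of $\hat P$ and $\Pi$, for a total of $\mathcal O(H^{2D+1})$ operations. All choices are deterministic and queries change no stored message, so $F$ is fixed between updates. $\square$

### B.7. Event-Triggered Learning Control

Theorem B.1 makes no independence assumption, so it applies directly in closed loop. As in Lederer et al. (2021), feedback linearization with a model $F$ leads to the error dynamics

$$\dot e=\mathbf Ae+\mathbf b\,\big(f(x)-F(x)\big),\qquad x=x_{\rm ref}+e,$$

where $\mathbf A$ is Hurwitz and $x_{\rm ref}$ is continuous. The quantity $\eta_F(x)=\max_{v\in\hat I(x)}|v-F(x)|$ bounds the model error. Given a threshold $\bar\eta$, we take the next measurement at the infimum of the times at which $\eta_F(x(t))>\bar\eta$.

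**Corollary B.1.** *Let $s>1$ be non-integer, and let Assumption B.1 hold with $|\xi_i|\le\sigma_i=\sigma$. Assume that measurements and updates are instantaneous, and that*

$$\Delta=\frac1{dM}\Big(\frac{\bar\eta}{2(1+\varepsilon)}-\sigma\Big)>0,\qquad N\ge(1+1/\Delta)^d.$$

*As long as the state remains in $\mathbb X$, at most $(1+1/\Delta)^d$ events occur, and*

$$|e(t)|\le|e^{\mathbf At}e(0)|+\bar\eta\int_0^\infty|e^{\mathbf Au}\mathbf b|\,du.$$

*Proof.* Both $f$ and $F$ are Lipschitz, so the dynamics are well posed between events. The interval $I_{1+\varepsilon}(x)$ contains $F(x)$ and $\hat I(x)$. Hence $\eta_F\le2(1+\varepsilon)\omega$.

The function $\omega$ is $dM$-Lipschitz and at most $\sigma$ at the stored inputs. By continuity, $\omega(x)\ge\bar\eta/(2+2\varepsilon)$ at an event. Each new input is therefore at distance at least $\Delta$ from all earlier ones, which bounds the number of events. Between events, $|f-F|\le\bar\eta$ along the trajectory. The variation of constants formula gives the tracking bound. $\square$

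## C. Discussion of the Results

In the setting considered here, a polylogarithmic time limit forces no more than a factor $1+\varepsilon$ of conservatism. The results have the following limitations.

- **Running time.** The exponent of $H$ does not depend on $\varepsilon$, but it exceeds the exponents of LoG-GPs. The prefactor is very large, since an inner node has $2^{dL}$ children. Some constants in Lemma B.6 come from compactness and are not explicit. We do not claim a practical implementation.
- **Function class.** Optimality refers to the Hölder ball. Sample paths of sufficiently smooth GPs, restricted to $\mathbb X$, extend to elements of such a ball with high probability, so the bounds remain valid for them. The exact posterior can be tighter when the prior is correct.
- **Integer smoothness.** For $\alpha=1$, the factors in (6) are no longer uniformly summable, and the proof does not give $1+\varepsilon$.
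- **Noise under feedback.** Theorem B.2 requires inputs that are independent of the noise. In closed loop, sub-Gaussian noise can be handled by Theorem B.1 with tolerances that hold with high probability, but without the gain from averaging.
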